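# The Symmetric Traveling Salesman Polytope: The Chvátal Rank of the Path, Wheelbarrow, and Bicycle Inequalities

Claude

*Autonomous unpublished manuscript*

The *path*, *wheelbarrow*, and *bicycle* (PWB) inequalities define facets of the symmetric traveling salesman polytope, by a theorem of Naddef and Rinaldi. They generalize the comb inequalities, which have Chvátal rank one with respect to the subtour polytope. We show that the largest rank of a PWB inequality on $n$ nodes is $\Theta(n)$. A linear lower bound persists when the subtour polytope is first strengthened by all valid inequalities with integer coefficients bounded by a fixed polynomial in $n$. For each fixed odd $k\ge3$, we give an infinite family with $k$ teeth and rank $\Omega(n^{1-1/k})$. The regular inequalities behave differently: every $p$-regular PWB inequality has rank $O(\log p)$, and the simple ones have rank $\Theta(\log p)$.

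*Key words*: traveling salesman problem; facet; path inequality; Chvátal rank; Diophantine approximation

*MSC subject classification*: Primary: 90C57; secondary: 90C10

**1. Introduction.** Goemans [7] compared classes of inequalities for the traveling salesman problem by how much they can raise the subtour bound, and no class he examined did better than the path inequalities. Here we ask how hard these inequalities are to derive, that is, how many rounds of Chvátal–Gomory cuts separate them from the subtour constraints.

The PWB inequalities are due to Cornuéjols et al. [3]. Naddef and Rinaldi [10] prove that all of them define facets of STSP($n$), the convex hull of the Hamiltonian cycles of the complete graph $K_n=(V,E_n)$. Their theorem makes no distinction between the *regular* inequalities, whose teeth have equal lengths, and the others. We show that the two kinds can differ exponentially in rank.

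Comb inequalities are well known to have rank one. Hartmann et al. [8] give conditions for an inequality to have rank at least two and apply them to traveling salesman facets. Chvátal et al. [2] prove that the subtour polytope needs at least $\lfloor n/8\rfloor$ rounds to reach STSP($n$), but their bound does not concern the PWB inequalities. To our knowledge, no lower bound growing with $n$ was known for this class. In the other direction, polytopes in the $N$-dimensional unit cube have rank $O(N^2\log N)$ by Eisenbrand and Schulz [5], and $O(N^2)$ by Del Pia [4]. Here this gives $O(n^4)$.

We prove the following.

1. A $p$-regular PWB inequality has rank at most $\lceil\log_{3/2}p\rceil$. If it is simple and $p\ge13$, its rank is at least $\log_{50}p$ (Theorems 2.1 and 4.1).
2. Every PWB inequality on $n$ nodes has rank at most $204n$ (Theorem 3.1).
3. For each fixed odd $k\ge3$ and infinitely many $n$, some simple PWB inequality with $k$ teeth has rank $\Omega(n^{1-1/k})$ (Theorem 4.2).
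4. For every large $n$, there are simple path, wheelbarrow, and bicycle inequalities of rank $\Omega(n)$. For fixed $C$, they can be chosen so that this holds even after adding all valid inequalities with integer coefficients of absolute value at most $n^C$ (Theorem 5.1).

Our lower bounds use the strategy of Rothvoß and Sanità [11], who follow a fractional point as it approaches a knapsack constraint and relate its speed to Diophantine approximation. In a PWB inequality only the lengths of the teeth can be chosen. The main work is to find tight cycles that detect arithmetic relations among these lengths, and lengths whose relations are hard to satisfy approximately.

We now fix the notation. For $S\subseteq V$, let $\gamma(S)$ and $\delta(S)$ be the sets of edges with two ends and with exactly one end in $S$. Let $(S:S')$ be the set of edges between disjoint sets $S$ and $S'$. The *subtour polytope* is
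$$\mathrm{SEP}(n)=\{x\in\mathbb R^{E_n}_+ \mid x(\delta(\{v\}))=2\ \ (v\in V),\quad x(\delta(S))\ge2\ \ (\varnothing\ne S\subsetneq V)\}.$$

The *Chvátal closure* $Q'$ of a rational polytope $Q$ is the set of points satisfying $ax\ge\lceil\min_{y\in Q}ay\rceil$ for all integer vectors $a$ (Chvátal [1]). Put $Q^{(0)}=Q$ and $Q^{(t+1)}=(Q^{(t)})'$. The *rank* of an inequality with respect to $Q$ is the least $t$ for which it is valid for $Q^{(t)}$. Unless otherwise stated, $Q=\mathrm{SEP}(n)$.

We use two standard facts (Schrijver [12, Chap. 23]): $Q'$ is a rational polytope, and $F^{(t)}=F\cap Q^{(t)}$ for every face $F$ of $Q$. An affine function is *integral* if its coefficients and its constant term are integers. If an integral function is greater than $-1$ on $Q$, then it is nonnegative on $Q'$.

The following definition is equivalent to those in [10], where $n_i=m_i+1$.

DEFINITION 1.1. Let $k\ge3$ be odd and let $m_1,\dots,m_k$ be positive integers. A *PWB configuration* consists of disjoint *teeth* $T_1,\dots,T_k\subset V$ and a *height* function $\theta:V\to[0,1]$. The heights that occur in $T_i$ are exactly $0,1/m_i,2/m_i,\dots,1$, and nodes outside the teeth have height 0 or 1. We call $m_i$ the *length* of $T_i$ and put $\eta_i=1/m_i$. If $0=t_0<\dots<t_h=1$ are the distinct heights, the *handles* are $H_r=\{v\mid\theta(v)<t_r\}$ for $r=1,\dots,h$. The *PWB inequality* is
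$$cx=\sum_{r=1}^h(t_r-t_{r-1})\,x(\delta(H_r))+\sum_{i=1}^k\eta_i\,x(\delta(T_i))\ \ge\ c_0=k+1+2\sum_{i=1}^k\eta_i. \tag{1}$$

The inequality is *$p$-regular* if $m_i=p-1$ for all $i$. It is *simple* if no two nodes of the same tooth, and no two nodes outside the teeth, have the same height. A simple inequality is a *path*, *wheelbarrow*, or *bicycle* inequality when two, one, or no nodes lie outside the teeth, respectively. A Hamiltonian cycle is *tight* if it satisfies (1) with equality.

We work with the integral functions
$$\sigma(S)=|S|-1-x(\gamma(S)),\qquad \sigma_i=\sigma(T_i),\qquad \varphi_r=\tfrac{k+1}{2}-|H_r|+x(\gamma(H_r)).$$
On $\mathrm{SEP}(n)$ we have $2\sigma(S)=x(\delta(S))-2\ge0$ for $\varnothing\ne S\subsetneq V$, and $2\varphi_r=k+1-x(\delta(H_r))$. Hence (1) is equivalent to
$$\sum_r(t_r-t_{r-1})\varphi_r\le\sum_i\eta_i\sigma_i. \tag{2}$$
Put $y_{ir}=x(T_i\cap H_r:T_i\setminus H_r)$. Since $x(\delta(H_r))\ge\sum_iy_{ir}$, every point of $\mathrm{SEP}(n)$ satisfies
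$$2\varphi_r\le1+\sum_i(1-y_{ir}). \tag{3}$$

The upper bounds are proved in §2 and §3. In §4 we develop the tools for the lower bounds and apply them to regular inequalities and to a fixed number of teeth. In §5 we construct inequalities of linear rank.

**2. The regular PWB inequalities.** A regular configuration can be split at any handle into two smaller ones. This allows each round of cuts to multiply the number of handles by about $3/2$.

THEOREM 2.1. *Every $p$-regular PWB inequality has rank at most $\lceil\log_{3/2}p\rceil$.*

PROOF. A regular inequality with $m=p-1$ handles reads $F\ge0$, where $F=\sum_i\sigma_i-\sum_{r=1}^m\varphi_r$. We also allow $m=0$, in which case $F\ge0$ holds on $\mathrm{SEP}(n)$.

Suppose that all regular inequalities with at most $\mu$ handles are valid for $Q=\mathrm{SEP}(n)^{(t)}$. Put $s=\lfloor\mu/2\rfloor$, and consider one with $\mu<m\le\mu+s+1$ handles. Let $J=\{s+1,\dots,m-s\}$.

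Fix $r\in J$. The teeth $T_i\cap H_r$ with the handles $H_1,\dots,H_{r-1}$ form a regular configuration. So do the teeth $T_i\setminus H_r$ with the handles $H_{r+1},\dots,H_m$. Each has at most $m-s-1\le\mu$ handles, so their functions $F_1$ and $F_2$ are nonnegative on $Q$. We have
$$\sigma_i=\sigma(T_i\cap H_r)+\sigma(T_i\setminus H_r)+1-y_{ir}.$$
Therefore, by (3), on $Q$ we have
$$F=F_1+F_2+\sum_i(1-y_{ir})-\varphi_r\ \ge\ \varphi_r-1. \tag{4}$$

Deleting the handles indexed by $J$ leaves a regular configuration, in general not simple, with $2s\le\mu$ handles. Thus $F\ge-\sum_{r\in J}\varphi_r$ on $Q$. Adding (4) for all $r\in J$ gives $(|J|+1)F\ge-|J|$. Hence $F>-1$ on $Q$, and $F\ge0$ on $Q'$.

Since $\mu+s+2\ge\frac32(\mu+1)$, induction shows that $t$ rounds suffice whenever $m+1\le(3/2)^t$. □

**3. The general PWB inequalities.** We reach a general PWB inequality through inequalities whose tooth weights approximate $\eta$ more and more closely. Let $R_{ij}=\{r\mid (j-1)/m_i<t_r\le j/m_i\}$. For $\beta\in\mathbb Z^k_+$, put
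$$\mathcal A(\beta)=\Big\{\alpha\in\mathbb R^h_+\ \Big|\ \sum_{r\in R_{ij}}\alpha_r\le\beta_i\ \text{ for } 1\le i\le k,\ 1\le j\le m_i\Big\}.$$
Each $R_{ij}$ is an interval, so the constraint matrix is totally unimodular and the polytope $\mathcal A(\beta)$ has integer vertices.

We write $\alpha\varphi=\sum_r\alpha_r\varphi_r$ and $\beta\sigma=\sum_i\beta_i\sigma_i$. The inequalities $\alpha\varphi\le\beta\sigma$ are *star inequalities*, whose validity is due to Fleischmann [6]. We include a proof because it also yields an estimate that we need.

LEMMA 3.1. *Let $\alpha\in\mathcal A(\beta)$. Then $\alpha\varphi\le\beta\sigma$ on* STSP($n$), *and $2\alpha\varphi\le\sum_r\alpha_r+\beta\sigma$ on* SEP($n$).

PROOF. Let $x\in\mathrm{SEP}(n)$. The number $b_{ij}=\max\{0,1-y_{ir}\}$ is the same for all $r\in R_{ij}$. Cut $T_i$ between the heights $(j-1)/m_i$ and $j/m_i$ whenever $b_{ij}>0$. Adding the inequalities $\sigma(S)\ge0$ over the resulting parts $S$ gives $\sum_jb_{ij}\le\sigma_i$.

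Put $b_r=\sum_i\max\{0,1-y_{ir}\}$. Then $\sum_r\alpha_rb_r\le\beta\sigma$, and $2\varphi_r\le1+b_r$ by (3). This proves the second statement. For a Hamiltonian cycle, $\varphi_r$ and $b_r\ge0$ are integers, so $\varphi_r\le b_r$. This proves the first. □

The next lemma adapts the induction over faces of Eisenbrand and Schulz [5].

LEMMA 3.2. *Let $\mathcal F_1,\dots,\mathcal F_L$ be sets of integral functions that are nonnegative on* STSP($n$). *Put $Q_0=\mathrm{SEP}(n)$ and $Q_l=\{x\in Q_0\mid f(x)\ge0\text{ for all }f\in\mathcal F_l\}$. Suppose that $f\ge-1$ on $Q_{l-1}$ for every $l$ and every $f\in\mathcal F_l$. Then $\mathrm{SEP}(n)^{(2n+2L)}\subseteq Q_L$.*

PROOF. For a set $X$ of at most $n$ edges, let $P_X$ be the face of $\mathrm{SEP}(n)$ on which $x_e=1$ for all $e\in X$. We show by induction on $t=l+n-|X|$ that $P_X^{(2t)}\subseteq Q_l$. This is clear if $l=0$. It is also clear if $|X|=n$, since $P_X$ is then empty or a single Hamiltonian cycle.

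Otherwise, let $Q=P_X^{(2t-2)}$. By induction, $Q\subseteq Q_{l-1}$, and for every $e\notin X$,
$$Q\cap\{x_e=1\}=P_{X\cup\{e\}}^{(2t-2)}\subseteq Q_l.$$
For $f\in\mathcal F_l$, the set $\Phi=Q\cap\{f=-1\}$ is therefore a face of $Q$ on which $x_e<1$ for all $e\notin X$. All these variables vanish on $\Phi'$. As $x(E_n)=n>|X|$, the set $\Phi'=\Phi\cap Q'$ is empty. Hence $f>-1$ on $Q'$, and $f\ge0$ on $Q''$. □

Let $\zeta$ be the least common multiple of $m_1,\dots,m_k$. For $j\ge0$, consider the positive integer vectors $\beta$ with
$$\max_i m_i\beta_i\le(1+3^{-j})\min_i m_i\beta_i. \tag{5}$$
Let $\beta^j$ be one that minimizes $\min_im_i\beta_i$, and let $\lambda_j$ be this minimum. The vector $\zeta\eta$ shows that $\lambda_j\le\zeta$.

Rothvoß and Sanità [11] suggested that Dirichlet's theorem could improve upper bounds on the rank; see Del Pia [4] for the improvement in the cube. We use a pigeonhole estimate of this kind.

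LEMMA 3.3. $\ \sum_{j\ge0}3^{-j}\lambda_j\le20\sum_im_i$.

PROOF. For $w>0$, let $J(w)$ be the finite set of indices $j$ with $\lambda_j\ge10\cdot3^jw$. Divide each circle $\mathbb R/m_i\mathbb Z$ into $\lceil m_i/w\rceil$ arcs of length at most $w$.

Suppose that $2^{|J(w)|}>\prod_i\lceil m_i/w\rceil$. Then two distinct subsets of $J(w)$ have sums $\sum_j6\cdot3^jw$ that lie in the same arc for every $i$. Let $s$ be the absolute difference of these sums, and let $j$ be the largest index in exactly one of the subsets. Then
$$3\cdot3^jw<s<9\cdot3^jw,$$
and for each $i$ some multiple $m_i\beta_i$ is within $w$ of $s$. These multiples exceed $2\cdot3^jw$ and differ by at most $2w$, so (5) holds. They are smaller than $10\cdot3^jw$, which contradicts $j\in J(w)$.

Thus $|J(w)|\le\sum_{i:\,m_i>w}\log_2(1+m_i/w)$. Integrate over $w>0$. The left-hand side gives $\frac1{10}\sum_j3^{-j}\lambda_j$. The right-hand side gives $2\sum_im_i$, since $\int_0^1\log_2(1+1/u)\,du=2$. □

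THEOREM 3.1. *Every PWB inequality on $n$ nodes has rank at most $204n$.*

PROOF. Let $\mathcal G_j$ be the set of functions $\beta^j\sigma-\alpha\varphi$, where $\alpha$ is a vertex of $\mathcal A(\beta^j)$. These functions are integral, and they are nonnegative on STSP($n$). Put $g_j=\lceil5\cdot3^{-j}\lambda_j\rceil$.

Every $\alpha\in\mathcal A(\beta^j)$ has $\sum_r\alpha_r\le\lambda_j$. By Lemma 3.1,
$$\beta^j\sigma-\alpha\varphi\ge\tfrac12(\beta^j\sigma-\lambda_j)\quad\text{on }\mathrm{SEP}(n). \tag{6}$$
In particular, the functions of $\mathcal G_0$ are at least $-g_0$ on $\mathrm{SEP}(n)$.

Now let $j\ge1$, and suppose that all functions of $\mathcal G_{j-1}$ are nonnegative at $x\in\mathrm{SEP}(n)$. Put $\mu=(1+3^{-j})\lambda_j/\lambda_{j-1}$. By (5),
$$\beta^j\le\mu\beta^{j-1}\le(1+3^{-j})(1+3^{1-j})\beta^j\le(1+5\cdot3^{-j})\beta^j.$$
If $\alpha\in\mathcal A(\beta^j)$, then $\alpha/\mu\in\mathcal A(\beta^{j-1})$. Hence at $x$ we have
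$$\alpha\varphi\le\mu\beta^{j-1}\sigma\le(1+5\cdot3^{-j})\beta^j\sigma.$$
When $\beta^j\sigma\le\lambda_j$, this gives $\beta^j\sigma-\alpha\varphi\ge-g_j$. When $\beta^j\sigma>\lambda_j$, the same bound follows from (6).

Let $j^*=\lfloor\log_3\zeta\rfloor+1$. Lemma 3.2 applies to the sequence of sets
$$\mathcal G_j+(g_j-1),\quad \mathcal G_j+(g_j-2),\quad\dots,\quad \mathcal G_j,$$
taken for $j=0,\dots,j^*$ in turn. By Lemma 3.3, the number of sets is
$$L\le100\sum_im_i+\log_3\zeta+2\le101\sum_im_i+2\le101n.$$
Finally, $3^{-j^*}\lambda_{j^*}<1$, so $\beta^{j^*}=\lambda_{j^*}\eta$. The vector with components $\lambda_{j^*}(t_r-t_{r-1})$ belongs to $\mathcal A(\beta^{j^*})$. Thus (2) holds after $2n+2L\le204n$ rounds. □

**4. Lower bounds for the simple PWB inequalities.** From now on $cx\ge c_0$ is a simple PWB inequality.

**4.1. A criterion.** Let $x^0\in\mathrm{STSP}(n)$ and $x^*\in\mathrm{SEP}(n)$ satisfy $cx^*<cx^0=c_0$. Put $x(\varepsilon)=x^0+\varepsilon(x^*-x^0)$. For a vector $a$, define
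$$\operatorname{opt}(a)=\min_{x\in\mathrm{STSP}(n)}ax,\qquad \operatorname{exc}(a)=ax^0-\operatorname{opt}(a),\qquad \operatorname{gap}(a)=ax^0-ax^*.$$
The following is a variant of Lemma 3 in the preprint of Rothvoß and Sanità [11].

LEMMA 4.1. *Let $g,K,\Lambda>0$ satisfy $\rho=\Lambda/(K(g+1))\ge1$. Suppose that every integer vector $a$ satisfies at least one of*
$$\text{(i) }\operatorname{exc}(a)\ge g,\qquad\text{(ii) }\operatorname{gap}(a)\le K\operatorname{exc}(a),\qquad\text{(iii) }\operatorname{gap}(a)\ge\Lambda.$$
*Let $Q$ be a rational polytope containing* STSP($n$) *and $x(1/K)$. Then the rank of $cx\ge c_0$ with respect to $Q$ is at least*
$$1+\frac{\ln\rho}{\ln(1+1/g)}\ \ge\ g\ln\rho.$$

PROOF. Put $\varepsilon_t=K^{-1}(1+1/g)^{-t}$. Every point $x(\varepsilon_t)$ violates the inequality. It therefore suffices to prove, by induction, that $x(\varepsilon_t)\in Q^{(t)}$ for $0\le t\le1+\lfloor\ln\rho/\ln(1+1/g)\rfloor$. For $t\ge1$ in this range,
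$$\varepsilon_{t-1}-\varepsilon_t=\varepsilon_t/g\ge1/\Lambda.$$

Let $ax\ge a_0$ be a Chvátal–Gomory cut for $Q^{(t-1)}$. Then $a_0\le\operatorname{opt}(a)$ and $a_0<ax(\varepsilon_{t-1})+1$. If $\varepsilon_t\operatorname{gap}(a)\le\operatorname{exc}(a)$, then $ax(\varepsilon_t)\ge\operatorname{opt}(a)\ge a_0$. Otherwise (ii) fails, and each of (i) and (iii) gives $(\varepsilon_{t-1}-\varepsilon_t)\operatorname{gap}(a)\ge1$. Then $ax(\varepsilon_t)\ge ax(\varepsilon_{t-1})+1>a_0$. □

**4.2. The tight cycles.** Let $u^i_j$ be the node of $T_i$ at height $j/m_i$. We call $(u^i_{j-1},u^i_j)$ the $j$th *path edge* of $T_i$.

We normalize a vector $a$ by a local version of the tight triangular form of Naddef and Rinaldi [9]. For $0<j<m_i$, put
$$\psi(u^i_j)=\tfrac12\big(a(u^i_{j-1},u^i_j)+a(u^i_j,u^i_{j+1})-a(u^i_{j-1},u^i_{j+1})\big).$$
Put $\psi=0$ at the other nodes, and let $\bar a(u,v)=a(u,v)-\psi(u)-\psi(v)$. Then $ax-\bar ax$ is constant on $\mathrm{SEP}(n)$, and
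$$\bar a(u^i_{j-1},u^i_{j+1})=\bar a(u^i_{j-1},u^i_j)+\bar a(u^i_j,u^i_{j+1}). \tag{7}$$
We write $z^i_j=2\bar a(u^i_{j-1},u^i_j)$. These numbers are integers when $a$ is an integer vector.

DEFINITION 4.1. A *fold* in $T_i$ is a triple of integers $(s,b,s')$ with $2\le s<b\le s'\le m_i-2$. It *starts* at $u^i_s$, *ends* at $u^i_{s'}$, and *breaks* the $b$th path edge. Its *value* is $\frac12\sum_{j=s+1}^{s'}z^i_j-z^i_b$.

Given two teeth of length at least 2, a nonempty sequence of folds is *admissible* if:

(a) the folds lie alternately in the two teeth;

(b) each fold starts at a height no smaller than the one at which its predecessor ends;

(c) successive folds of the same tooth are separated by at least two path edges.

The *jumps* of the sequence are the edges from the end of each fold to the start of the next, together with two more edges. One joins the start of the first fold to the node of height 0 in the other tooth. The other joins the end of the last fold to the node of height 1 in the other tooth.

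LEMMA 4.2. *Every admissible sequence yields a tight Hamiltonian cycle $H$ such that, for all $a$,*
$$\bar a(H)=\bar a(\Gamma)+\bar a(\text{jumps})+\text{(sum of the values of the folds)}. \tag{8}$$
*Here $\Gamma$ consists of the path edges of the two teeth and of a closing path. The closing path depends only on the two teeth and on which of them contain the first and the last fold.*

PROOF. Suppose that there are $N$ folds. The broken edges cut the two teeth into pieces $S_{-1},S_0,\dots,S_N$. The piece $S_{-1}$ contains the node of height 0 in the tooth of the first fold, and $S_0$ contains that of the other tooth. For $l\ge1$, the piece $S_l$ begins just after the edge broken by fold $l$.

We visit the pieces in this order. We enter $S_l$ at the end of fold $l$, or at height 0 if $l\le0$. We leave it at the start of fold $l+2$, or at height 1 if $l+2>N$. The edges between consecutive pieces are then exactly the jumps.

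Consider a piece $u_f,\dots,u_{f'}$ with entry $u_v$ and exit $u_w$. We have $f\le v$ and $v+2\le w\le f'$. In this piece we use:

- the edges $(u_{j-1},u_{j+1})$ for $f<j\le v$ and for $w\le j<f'$;
- the edges $(u_f,u_{f+1})$ and $(u_{f'-1},u_{f'})$;
- the path edges between $u_{v+1}$ and $u_{w-1}$.

They form a path from $u_v$ to $u_w$ through the whole piece. By (7), its $\bar a$-length counts the path edges between $u_v$ and $u_w$ once and the other path edges of the piece twice.

The closing path leads from the exit of $S_N$ to the entry of $S_{-1}$. It runs along the other $k-2$ teeth in alternating directions, which is possible because $k-2$ is odd. Its remaining edges join nodes of equal height, and it visits the nodes outside the teeth by such edges. This gives a Hamiltonian cycle satisfying (8).

To check tightness, apply (8) to $a(u,v)=|\theta(u)-\theta(v)|$, which is the handle part of $c$. Here $\bar a=a$, $z^i_j=2\eta_i$, and $a(\Gamma)=k$. By (b), the jumps and the folds together span a total height of 1. If $T_i$ contains $N_i$ folds, then $a(H)=k+1-2\sum_iN_i\eta_i$. Moreover, $H$ has $2+2N_i$ edges in $\delta(T_i)$. Hence $c(H)=c_0$. □

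We now choose $x^0$ and $x^*$. Let $\mathcal P$ be a set of pairs of teeth, one of which contains $T_1$. Assume that the two lengths in each pair differ by a factor of at most 2, and that all these lengths have a common divisor $D\ge12$.

The *core* is the interval of heights $[3/D,1-3/D]$. Let $I$ be the core with the heights of the nodes removed. It has measure at least $1/2$. For $t\in I$, put $z_i(t)=z^i_j$, where $(j-1)/m_i<t<j/m_i$.

LEMMA 4.3. *One can choose $x^0$ and $x^*$ as in §4.1, a positive integer $M\le48|\mathcal P|+1$, and a number $\kappa\in[m_1/6,m_1/2]$ with the following properties. For every integer vector $a$, the number $E=M\operatorname{exc}(a)$ is an integer, and there are numbers $E_{ir}\ge0$, for $\{i,r\}\in\mathcal P$, of sum at most $E$, such that:*

(a) *For $\{i,r\}\in\mathcal P$, put $d=\gcd(m_i,m_r)$, $q_i=m_i/d$, and $q_r=m_r/d$. Then the function $|q_iz_i(t)-q_rz_r(t)|$ on $I$ is nonzero on a set of measure at most $E_{ir}/d$. Its integral is at most $\max\{q_i,q_r\}E_{ir}/d$.*

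(b) *$|\operatorname{gap}(a)-\kappa z_1(t)|\le m_1E$ for all $t\in I$.*

PROOF. The point $x^0$ will be the average of a list of $M$ tight cycles, chosen independently of $a$. Call $a(H)-\operatorname{opt}(a)$ the *excess* of a cycle $H$. Then $E$ is the total excess of the list, and so it is an integer.

Suppose that a cycle admits independent switches that change its length by $\Delta_1,\Delta_2,\dots$. Consider the two *extreme* cycles, in which no switch and every switch has been made. Comparing both with the cycle that has exactly the negative switches shows that their excesses add up to at least $\sum_l|\Delta_l|$.

For each $\{i,r\}\in\mathcal P$ we put two families of extreme cycles in the list.

*Family 1: moving a broken edge.* Fix a residue class modulo 8. For each $j$ in this class such that the path edges $j$ and $j+1$ of $T_i$ lie in the core, take a fold $(j-1,b,j+1)$ with $b\in\{j,j+1\}$. Between the folds for $j$ and $j+8$, insert a fold consisting of one path edge of $T_r$ with heights in $[(j+2)/m_i,(j+6)/m_i]$. Since $4/m_i\ge2/m_r$, this edge exists and the sequence is admissible.

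By (8), switching $b$ from $j$ to $j+1$ changes the length by $z^i_j-z^i_{j+1}$. We list the two extreme cycles of each nonempty class, and do the same with $i$ and $r$ exchanged. This gives at most 32 cycles.

*Family 2: moving a jump.* The core is a union of *blocks* $[(\nu-1)/d,\nu/d]$, where $4\le\nu\le d-3$. Both teeth have a node at each end of a block. Let $Z_i(\nu)$ be the sum of the $q_i$ numbers $z^i_j$ in block $\nu$, and define $Z_r(\nu)$ likewise.

Fix a residue class modulo 4. For each block $\nu$ of the core in this class, choose $\tau\in\{(\nu-1)/d,\nu/d\}$. Take a fold of $T_i$ from height $(\nu-2)/d$ to $\tau$ that breaks its first edge. Follow it by a fold of $T_r$ from $\tau$ to $(\nu+1)/d$ that breaks its last edge. The resulting sequence is admissible.

Switching $\tau$ to its larger value changes the length by $\Delta_\nu+\frac12(Z_i(\nu)-Z_r(\nu))$, where $\Delta_\nu$ is the change in the $\bar a$-length of the jump at height $\tau$. With $i$ and $r$ exchanged the same two jumps occur, and the change is $\Delta_\nu-\frac12(Z_i(\nu)-Z_r(\nu))$. The absolute values of the two changes add up to at least $|Z_i(\nu)-Z_r(\nu)|$. Listing the extreme cycles for both orders and all nonempty classes gives at most 16 cycles.

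Let $E_{ir}$ be the total excess of these two families. We have shown that
$$\sum_j|z^i_{j+1}-z^i_j|+\sum_j|z^r_{j+1}-z^r_j|+\sum_\nu|Z_i(\nu)-Z_r(\nu)|\le E_{ir}, \tag{9}$$
where all sums are restricted to the core. Let $e_\nu$ be the sum of the terms of (9) that involve only block $\nu$. It is a nonnegative integer, and throughout that block
$$|q_iz_i(t)-q_rz_r(t)|\le\max\{q_i,q_r\}\,e_\nu.$$
Each block has length $1/d$, so (a) follows.

*The point $x^*$.* Take a pair $\{1,r\}\in\mathcal P$ and the single fold $(s,s+1,s')$ of $T_1$ that spans the core. Its cycle $H^*$ completes the list. Put $N=s'-s$, so that $N\ge m_1/2\ge6$.

Let $x^*$ have value $1/2$ on the edges of the triangles $\{u^1_{s-1},u^1_s,u^1_{s+1}\}$ and $\{u^1_{s'-1},u^1_{s'},u^1_{s'+1}\}$. Give value 1 to the two jumps of $H^*$ and to the remaining edges of $\Gamma$, and value 0 to all other edges. The edges of value 1 form three disjoint paths between the triangles, and these paths cover $V$. Thus the degree equations hold.

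A cut receives value 1 from each triangle that it splits. If it splits exactly one triangle, it also meets one of the three paths. If it splits neither, it contains at least two edges of value 1. Hence $x^*\in\mathrm{SEP}(n)$.

By (7) and (8), for every real vector $a$,
$$a(H^*)-ax^*=\tfrac12\sum_{j=s+1}^{s'}z^1_j-z^1_{s+1}. \tag{10}$$
The $N$ coefficients on the right are $\pm\frac12$, and their sum is $\kappa=N/2-1\in[m_1/6,m_1/2]$. Taking $a=c$ gives $c_0-cx^*=2\kappa\eta_1>0$.

For an integer vector $a$, (9) shows that each $z^1_j$ in (10) is within $E$ of $z_1(t)$. Also $|ax^0-a(H^*)|\le E$. The error in (b) is therefore at most $(N/2+1)E\le m_1E$. □

**4.3. Two applications.** We first show that Theorem 2.1 has the right order.

THEOREM 4.1. *Every simple $p$-regular PWB inequality with $p\ge13$ has rank at least $\log_{50}p$.*

PROOF. Apply Lemma 4.3 with one pair and $D=m=p-1$. If $a$ is an integer vector with $\operatorname{exc}(a)<1/49$, then $E=0$. In that case $\operatorname{gap}(a)=\kappa z_1(t)$ is either nonpositive or at least $m/6$. Lemma 4.1, with $g=1/49$, $K=1$, and $\Lambda=m/6$, gives the bound $1+\log_{50}(49m/300)\ge\log_{50}p$. □

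Without regularity, three teeth already give polynomial growth.

THEOREM 4.2. *Let $q_1,\dots,q_k$ be pairwise coprime positive integers that differ by factors of at most 2. Put $B=q_2\cdots q_k$, and let $D$ be an integer with $96k\le D\le B/24$. Then every simple PWB inequality with lengths $m_i=Dq_i$ has rank at least*
$$\frac{D}{96k}\ln\frac{B}{8D}.$$
*In particular, for each fixed odd $k\ge3$ there is an infinite family of simple PWB inequalities with $k$ teeth and rank $\Omega(n^{1-1/k})$.*

PROOF. Use the pairs $\{1,r\}$ for $r=2,\dots,k$, so that $M\le48k$. Put $g=D/(96k)$, $K=48km_1$, and $\Lambda=m_1B/8$.

Let $a$ be an integer vector with $\operatorname{exc}(a)<g$. Then $E<D/2$. By Lemma 4.3(a), some $t\in I$ has $q_1z_1(t)=q_rz_r(t)$ for all $r$. Hence $B$ divides $z_1(t)$. If $z_1(t)\le0$, Lemma 4.3(b) gives $\operatorname{gap}(a)\le m_1E\le K\operatorname{exc}(a)$. Otherwise it gives
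$$\operatorname{gap}(a)\ge m_1(B/6-D/2)\ge\Lambda.$$
Since $K(g+1)\le m_1D$, Lemma 4.1 applies with $\rho\ge B/(8D)\ge3$.

For the last statement, take $q$ large, choose $k$ distinct primes in $[q,2q]$, and let $D=\lfloor B/24\rfloor$. Then $D=\Theta(q^{k-1})$ and $n=\Theta(q^k)$. □

**5. PWB inequalities of linear rank.** In Theorem 4.2 two teeth share a height only once in about $q$ steps, and this factor is lost in the bound. To avoid the loss, we use long sequences of teeth in which consecutive lengths have ratio $3/2$ or $3/4$. Each sequence is scaled by a different prime.

Let $\ell$ be a large multiple of 4, and put $q=2^{\ell/4}$. Let $v_0$ be the power of 2 in $[3^\ell,2\cdot3^\ell)$. For $l=1,\dots,\ell$, choose $f_l\in\{2,4\}$ so that $v_l=3v_{l-1}/f_l$ lies in $[v_0,2v_0)$. Each $v_l$ is an integer, because $v_l/3^l$ is a power of 2 and is at least 1.

Given primes $\pi_1,\dots,\pi_R$ and an integer array $z=(z_{j,l})$, with $1\le j\le R$ and $0\le l\le\ell$, define
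$$U(z)=\sum_{j=1}^R\sum_{l=1}^\ell|f_lz_{j,l-1}-3z_{j,l}|,\qquad W(z)=\sum_{j=2}^R|\pi_1z_{1,0}-\pi_jz_{j,0}|.$$
The next lemma shows that the primes can be chosen so that $U$ and $W$ are never both small over a long range of values of $z_{1,0}$.

LEMMA 5.1. *Fix an integer $A\ge3$ and put $R=2A+3$. For all sufficiently large $\ell$ there are distinct primes $\pi_1,\dots,\pi_R\in[q,2q]$ such that no integer array satisfies*
$$U(z)\le\ell/200,\qquad W(z)\le q^3,\qquad q^3\le\pi_1z_{1,0}/3^\ell\le q^A. \tag{11}$$

PROOF. Consider the integer sequences $(w_0,\dots,w_\ell)$ whose residuals $\xi_l=f_lw_{l-1}-3w_l$ satisfy $\|\xi\|_1\le\ell/200$. Let $\Theta$ be the set of fractional parts of $w_0/3^\ell$ for these sequences. If all residuals vanish, then $3^\ell$ divides $w_0$. By linearity, $\xi$ determines $w_0$ modulo $3^\ell$. Hence
$$|\Theta|\le\sum_{\xi\in\mathbb Z^\ell}200^{\ell/200-\|\xi\|_1}=\Big(200^{1/200}\cdot\frac{201}{199}\Big)^\ell\le2^{\ell/16}=q^{1/4}.$$
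Put $\varepsilon=q^2/3^\ell$.

CLAIM 5.1. *Let $N\in[q^3,q^A]$ and $\vartheta\in\Theta$. At most $A+1$ primes $\pi\in[q,2q]$ have $N/\pi$ within $\varepsilon$ of $\vartheta+\mathbb Z$.*

PROOF. Fix two such primes $\pi<\pi'$, and let $\pi''$ be any other. There are integers $u'$ and $u''$ within $2\varepsilon$ of $N/\pi-N/\pi'$ and of $N/\pi-N/\pi''$, respectively. The first of these differences lies in $[q/4,q^{A-1}/2]$, so $1\le u'\le q^{A-1}$.

The integers $u'\pi'(\pi''-\pi)$ and $u''\pi''(\pi'-\pi)$ are both within $4\varepsilon q^2$ of $N(\pi'-\pi)(\pi''-\pi)/\pi$. Since $8\varepsilon q^2=8(2/3)^\ell<1$, they are equal. It follows that $\pi''$ divides $u'$. But $u'$ has at most $A-1$ prime divisors in $[q,2q]$. □

END OF PROOF OF LEMMA 5.1. Fix a prime $\pi_1\in[q,2q]$. Choose $\pi_2,\dots,\pi_R$ independently and uniformly among the primes of this interval. For large $q$ there are at least $q/(2\ln q)$ of them.

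Suppose that $z$ satisfies (11), and put $N=\pi_1z_{1,0}/3^\ell$. The bound on $U$ gives $z_{j,0}/3^\ell\in\Theta+\mathbb Z$ for all $j$. Taking $j=1$, we see that $N$ belongs to a set of at most $(q^{A-1}+1)|\Theta|\le q^A$ numbers, which does not depend on the random choices. The bound on $W$ gives $|N/\pi_j-z_{j,0}/3^\ell|\le\varepsilon$. Thus every $N/\pi_j$ is within $\varepsilon$ of $\Theta+\mathbb Z$.

For fixed $N$ and $j\ge2$, Claim 5.1 bounds the probability of this event by
$$2(A+1)q^{-3/4}\ln q\le q^{-1/2}.$$
Hence (11) has a solution with probability at most $q^A\,q^{-(R-1)/2}=1/q$. The probability that two of the primes coincide also tends to zero. □

For an integer $C\ge0$, let $Q_C(n)$ be obtained from $\mathrm{SEP}(n)$ by adding $ax\ge\operatorname{opt}(a)$ for every integer vector $a$ with $\|a\|_\infty\le n^C$. Since $Q_C(n)\subseteq\mathrm{SEP}(n)$, a lower bound on the rank with respect to $Q_C(n)$ also holds with respect to $\mathrm{SEP}(n)$.

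THEOREM 5.1. *Fix an integer $C\ge0$. For every sufficiently large $n$ there are simple path, wheelbarrow, and bicycle inequalities on $n$ nodes, with $O(\log n)$ teeth, whose rank with respect to $Q_C(n)$ is $\Omega(n)$. The implied constants depend only on $C$.*

PROOF. Put $A=8C+20$, $R=2A+3$, and $L=3^\ell q$. Let $\ell$ be the largest multiple of 4 with $96LR(\ell+1)+6\le n$. Then $n=\Theta(L\ell)$. Since $L=q^{1+4\log_23}$, we have $L\le n\le q^8$ for large $n$.

*The configuration.* Take the primes of Lemma 5.1. For $1\le j\le R$ and $0\le l\le\ell$, create a tooth $(j,l)$ of length
$$12\pi_jv_l\in[12L,96L).$$
The tooth $(1,0)$ plays the role of $T_1$. At least six nodes remain. Leave two, one, or none of them outside the teeth, according to the type desired, and form two further teeth from the rest. The number of teeth is $R(\ell+1)+2$, which is odd and is $O(\log n)$.

We apply Lemma 4.3 with $D=12$ and two kinds of pairs.

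- The pairs $\{(j,l-1),(j,l)\}$. Their lengths have ratio $f_l:3$ and greatest common divisor at least $4L$.
- The pairs $\{(1,0),(j,0)\}$ for $j\ge2$. Their lengths have ratio $\pi_1:\pi_j$ and greatest common divisor $12v_0\ge12L/q$.

For large $n$ we have $M\le96R\ell\le q$. For an integer vector $a$, let $z(t)$ be the array of the values $z_{(j,l)}(t)$. Summing the estimates of Lemma 4.3(a) gives
$$\int_I\big(U(z(t))+q^{-2}W(z(t))\big)\,dt\le E/L.$$
So for some $t\in I$ the array $z=z(t)$ satisfies
$$U(z)+q^{-2}W(z)\le2E/L. \tag{12}$$

*The hypothesis of Lemma 4.1.* Put
$$g=\frac{L}{38400R},\qquad K=q^{A-2},\qquad\Lambda=\tfrac12L^2K.$$
Suppose that $\operatorname{exc}(a)<g$. Then $E<\ell L/400$, and (12) gives $U(z)\le\ell/200$ and $W(z)\le q^3$. By Lemma 5.1 there are two cases.

*Case* A. $\pi_1z_{1,0}/3^\ell>q^A$. Then $z_{1,0}>LK/2$. By Lemma 4.3(b),
$$\operatorname{gap}(a)\ge m_1(LK/12-E)\ge m_1LK/24\ge\Lambda,$$
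so (iii) holds.

*Case* B. $\pi_1z_{1,0}/3^\ell<q^3$. Then $z_{1,0}<qL$. If $E=0$, then $U(z)=W(z)=0$, so $z_{1,0}$ is divisible by $3^\ell\pi_2\pi_3\ge qL$. It follows that $z_{1,0}\le0$ and $\operatorname{gap}(a)\le0$. If $E\ge1$, then
$$\operatorname{gap}(a)\le m_1(qL/2+E)\le m_1qLM\operatorname{exc}(a)\le q^{18}\operatorname{exc}(a).$$
In both situations (ii) holds.

*The starting point.* The point $x(1/K)$ belongs to $\mathrm{SEP}(n)$ by convexity. Let $a$ be an integer vector with $\|a\|_\infty\le n^C$. Then $\operatorname{gap}(a)\le2n^{C+1}<K\le\Lambda$. Thus (iii) fails, and (i) implies (ii) because $g\ge1$. So (ii) holds, which says that $ax(1/K)\ge\operatorname{opt}(a)$. Hence $x(1/K)\in Q_C(n)$.

Finally, $\rho=L^2/(2(g+1))\ge L/2\ge3^\ell$. By Lemma 4.1, the rank is at least $g\ell=\Omega(n)$. □

REMARK 5.1. Scale a regular parity PWB-tree inequality of [10] so that its path edges have coefficient 1. By formulas (13) and (23) of that paper, its coefficients are then integers not exceeding $n^2$. Theorem 5.1 with $C=2$ therefore shows that a single irregular PWB inequality can need linearly many rounds even when all these inequalities are given at the outset.

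Theorems 3.1 and 5.1 together give our main result.

THEOREM 5.2. *The largest rank of a PWB inequality on $n$ nodes, with respect to* SEP($n$), *is $\Theta(n)$.*

**6. Conclusions.** The rank of a PWB inequality depends on the arithmetic of its tooth lengths. It is at most logarithmic when the lengths are equal, and linear in the worst case. We have not optimized the constants; in particular, Theorem 5.1 does not improve the constant in the bound of [2] for the whole polytope. Our lower bounds are proved only for simple inequalities. We do not know whether zero-lifting can lower the rank, nor whether the exponent $1-1/k$ in Theorem 4.2 is the best possible for $k$ teeth.

## References

[1] Chvátal, V. 1973. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Math.* **4** 305–337.

[2] Chvátal, V., W. Cook, M. Hartmann. 1989. On cutting-plane proofs in combinatorial optimization. *Linear Algebra Appl.* **114/115** 455–499.

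[3] Cornuéjols, G., J. Fonlupt, D. Naddef. 1985. The traveling salesman problem on a graph and some related integer polyhedra. *Math. Programming* **33** 1–27.

[4] Del Pia, A. 2026. A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. Preprint, arXiv:2609.32210.

[5] Eisenbrand, F., A. S. Schulz. 2003. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica* **23** 245–261.

[6] Fleischmann, B. 1988. A new class of cutting planes for the symmetric travelling salesman problem. *Math. Programming* **40** 225–246.

[7] Goemans, M. X. 1995. Worst-case comparison of valid inequalities for the TSP. *Math. Programming* **69** 335–349.

[8] Hartmann, M., M. Queyranne, Y. Wang. 1999. On the Chvátal rank of certain inequalities. *Integer Programming and Combinatorial Optimization, Lecture Notes in Computer Science*, Vol. 1610. Springer, Berlin, 218–233.

[9] Naddef, D., G. Rinaldi. 1993. The graphical relaxation: A new framework for the symmetric traveling salesman polytope. *Math. Programming* **58** 53–88.

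[10] Naddef, D., G. Rinaldi. 2007. The symmetric traveling salesman polytope: New facets from the graphical relaxation. *Math. Oper. Res.* **32** 233–256.

[11] Rothvoß, T., L. Sanità. 2017. 0/1 polytopes with quadratic Chvátal rank. *Oper. Res.* **65** 212–220. Preprint, arXiv:1204.4753.

[12] Schrijver, A. 1986. *Theory of Linear and Integer Programming*. John Wiley & Sons, Chichester.
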